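# Multiclass Boosting over an Uninformative Baseline Costs 1, k or k²

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary base learner accepts weighted examples, and its accuracy can be compared with a baseline computed from the weighted class proportions. We determine how the cost of boosting depends on the number $k$ of labels, for every symmetric baseline that is insensitive to the way very rare classes share their weight. Either boosting is impossible, or the optimal number of calls on $N$ examples is $\Theta(k^j\ln N)$ with $j\in\{0,1,2\}$. Four explicit inequalities decide the case. The sample complexity carries the same factor $k^j$, up to logarithms. The upper bounds use only reweighting, while the lower bounds on the sample size hold for every learning algorithm. If the base error is at most $1-\delta$ times that of the uninformative rule of Eibl and Pfeiffer, the cost is $k^2$ for $\delta\le1/3$, $k$ for $1/3<\delta\le1/2$, and constant for $\delta>1/2$. The classification is special to the prediction of a single label. When the final classifier may output a list, every rational exponent of at least one occurs, and no exponent lies strictly between zero and one.

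**Keywords:** boosting, multiclass, weak learning condition, list learning, sunflowers

## 1. Introduction

With two labels, any base learner that beats guessing can be boosted. With $k$ labels, one first has to decide what it should beat. AdaBoost.M1 (Freund and Schapire, 1997) asks for accuracy above $1/2$, which is often too much. Accuracy above $1/k$ was proposed by Eibl and Pfeiffer (2002) and by Zhu et al. (2009), but it does not suffice (Mukherjee and Schapire, 2013). For their algorithm BoostMA, Eibl and Pfeiffer (2005) compare the base classifier with the rule that guesses according to the class proportions $p_y$. This rule has accuracy

$$c=\sum_y p_y^2 .$$

They bound the maxlabel error, the fraction of examples whose true label receives confidence below $c$, but not the training error. They ask for a systematic choice of $c$ and suggest adapting it during the run. Powers (2020) also argues for boosting with chance-corrected measures.

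Most later guarantees give the base learner a different task. It receives cost matrices in Mukherjee and Schapire (2013), and a list of candidate labels for each instance in Brukhim et al. (2023a). For agnostic base learners, Brukhim et al. (2021) proved a cost polynomial in $k$ for voting algorithms, which Brukhim et al. (2023b) removed by aggregating differently. Cho and Libgober (2021) require an advantage on every subset of the labels. Closest to our question, Bressan et al. (2025) decide whether a cost-sensitive guarantee can be boosted by comparing it with random guesses on subsets of the labels. Our criterion for boosting to be possible follows their idea. Our subject is its optimal cost. In particular, we ask when the $k^2$ two-class problems of the all-pairs reduction (see Allwein et al., 2000) can be avoided.

We keep the ordinary base learner and let the required accuracy be a function of the current class proportions. Section 2 derives an algorithm, CutBoost, with upper and lower bounds for an arbitrary such function. Section 3 proves the main result, Theorem 2: under a regularity condition, the only possible costs are $1$, $k$, $k^2$ and infinity. These are the costs in $k$ of AdaBoost.M1, one-against-all and all-pairs, and each is unavoidable for an explicit family of baselines. Section 4 evaluates the standard uninformative rules. It also shows that for lists the question contains the restricted intersection problem of Deza, Erdős and Frankl (1978).

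We write $S=\{(x_i,y_i);\ i=1,\dots,N\}$ for the training set, $Y$ for the set of $k$ labels, and $Y_S$ for the labels that occur in $S$. A base classifier is a map $h:X\times Y\to[0,1]$ with $\sum_yh(x,y)=1$. A distribution $D$ on $S$ has class proportions $p^D$, and the accuracy of $h$ is $r(D,h)=\sum_iD(i)h(x_i,y_i)$. A *baseline* is a function $c\le1$ of the class proportions. A base learner is *$c$-weak* if it answers every $D$ with an $h$ satisfying $r(D,h)\ge c(p^D)$.

A booster knows $S$ and $c$ and chooses its distributions adaptively. It outputs a set $H(x)=g(h_1(x,\cdot),\dots,h_T(x,\cdot))$ of at most $L$ labels. As in Alon et al. (2021), the rule $g$ is arbitrary and may depend on the whole run. Ordinary classification is the case $L=1$. We denote by $T_L(c,N)$ the least number of calls that guarantees $y_i\in H(x_i)$ for all $i$, on every training set of at most $N$ examples and against every $c$-weak learner. Throughout, $\ell=L+1\le k$. For a vector $\theta$ and a set $e$ of labels, $\theta(e)=\sum_{y\in e}\theta_y$.

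## 2. Algorithm CutBoost

The maxlabel error compares every class with the same threshold. We give each class its own threshold and steer the thresholds through the class proportions. Section 2.1 shows what one stage of boosting achieves in this way. Section 2.2 reduces the choice of the stages to a covering problem.

### 2.1 Stages with Class-Wise Thresholds

We say that $\theta\in[0,1]^Y$ *cuts* a set $e\subseteq Y$ if $\theta(e)>1$. The algorithm is shown in Figure 1. Its inner loop is the exponential update of BoostMA with a fixed step, combined with a relative-entropy projection as in Herbster and Warmuth (2001).

> **Input:** training set $S$, base learner, list size $L$, precision $\gamma>0$.
>
> **Initialization:** $\alpha=4\gamma$ and $R=\lceil\ln N/(2\gamma^2)\rceil$.
>
> **While** some $\ell$-subset of $Y_S$ is not cut by the vector $\theta$ of any stage so far, run a new stage:
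>
> - Choose a nonempty compact convex set $P$ of probability vectors on $Y_S$. Let $\mathcal D=\{D:p^D\in P\}$, and let $D'_1$ be uniform on $S$.
> - For $t=1,\dots,R$, call the base learner with $D_t=\arg\min_{D\in\mathcal D}\mathrm{KL}(D\|D'_t)$ to obtain $h_t$. Set $D'_{t+1}(i)=D_t(i)e^{-\alpha h_t(x_i,y_i)}/Z_t$, where $Z_t$ normalizes.
> - Store $F=\frac1R\sum_th_t$ and the thresholds $\theta_y=\min\{F(x_i,y):y_i=y\}$ for $y\in Y_S$.
>
> **Output:** $H(x)=\{y\in Y_S:\ F(x,y)\ge\theta_y\text{ in every stage}\}$.

Figure 1: Algorithm CutBoost

(i) The final classifier:

By the choice of the thresholds, $y_i\in H(x_i)$ for all $i$. Since $\sum_yF(x,y)=1$, no set $H(x)$ contains a set that has been cut. On termination we therefore have $|H(x)|\le L$ for every $x\in X$, and the training error is zero.

(ii) Bound on the thresholds:

Let the base learner be $c$-weak, put $r_t=r(D_t,h_t)$, and take any $D\in\mathcal D$. Projection onto a closed convex set satisfies $\mathrm{KL}(D\|D_t)\le\mathrm{KL}(D\|D'_t)$ (Csiszár, 1975). Hoeffding's lemma gives $\ln Z_t\le-\alpha r_t+\alpha^2/8$. Hence

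$$\mathrm{KL}(D\|D'_{t+1})=\mathrm{KL}(D\|D_t)+\alpha r(D,h_t)+\ln Z_t\le\mathrm{KL}(D\|D'_t)+\alpha\,(r(D,h_t)-r_t)+\frac{\alpha^2}8 .$$

Summing over $t$ and using $\mathrm{KL}(D\|D_1')\le\ln N$ yields

$$r(D,F)\ge\frac1R\sum_tr_t-\frac{\ln N}{\alpha R}-\frac\alpha8\ge\inf_Pc-\gamma .$$

Given $p\in P$, let $D$ put weight $p_y$ on an example of class $y$ that attains $\theta_y$. Then

$$\langle p,\theta\rangle\ \ge\ \inf_Pc-\gamma\qquad\text{for every }p\in P. \tag{1}$$

### 2.2 Choice of the Stages for an Arbitrary Baseline

Let $G$ be a nonempty family of $\ell$-subsets of $Y$, whose members we call edges. Define

$$B_c(G)=\max_p\ \min_{\theta:\ \langle p,\theta\rangle\ge c(p)}\#\{e\in G:\theta\text{ cuts }e\},\qquad\rho(c)=\max_G\frac{|G|}{B_c(G)} .$$

Here $p$ ranges over the probability vectors supported on the union of the edges, $\theta$ ranges over $[0,1]^Y$, and division by zero gives infinity.

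(i) Upper bound:

Let $G$ consist of the $\ell$-subsets of $Y_S$ that are still uncut. Choose $P=\{p\}$, where $p$ attains $B_{c-\gamma}(G)$. By (1), the stage cuts at least a fraction $1/\rho(c-\gamma)$ of $G$. Initially $|G|<k^\ell$, so $\lceil\rho(c-\gamma)\,\ell\ln k\rceil$ stages suffice.

(ii) Lower bound:

Fix $G$ and integers $w\ge2$ and $d\ge0$. The training set has a point $(e,z,a)$ with label $a$ for every $e\in G$, $z\in\{1,\dots,w^d\}$ and $a\in e$. The $\ell$ points with the same $(e,z)$ form a block. Initially all blocks are called *hidden*.

On a query $D$, the base learner chooses a vector $\theta$ with $\langle p^D,\theta\rangle\ge c(p^D)$ that cuts at most $B_c(G)$ edges. Let $D(e,a)$ be the total weight of the points $(e,z,a)$. The answer is defined edge by edge.

- If $\theta$ does not cut $e$, it predicts on all points of $e$ one label $a\in e$ that maximizes $D(e,a)$. Since $\theta(e)\le1$, the correctly classified weight is at least $\sum_a\theta_aD(e,a)$.
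- If $\theta$ cuts $e$, only the lightest fraction $1/w$ of the hidden blocks of $e$ stays hidden. None stays hidden if at most one was left. It predicts a fixed label on the blocks that stay hidden and the true label on all other points of $e$. The correctly classified weight is at least $(1-1/w)\sum_aD(e,a)$.

The total accuracy is at least $\langle p^D,\theta\rangle-1/w\ge c(p^D)-1/w$. For $d=0$ the loss $1/w$ does not occur.

All classifiers returned so far are constant on a hidden block. Thus $H$ gives the same list to its $\ell$ points and misses one of their labels. Every edge must therefore be cut $d+1$ times, and

$$T_L\big(c-1/w,\ \ell|G|w^d\big)\ \ge\ (d+1)\,\frac{|G|}{B_c(G)} . \tag{2}$$

Step (i) and the case $d=0$ give our first result.

**Theorem 1** *For every baseline $c$, every $\gamma>0$ and every $N\ge k^\ell$,*

$$\rho(c)\ \le\ T_L(c,N)\ \le\ \big\lceil\rho(c-\gamma)\,\ell\ln k\big\rceil\Big\lceil\frac{\ln N}{2\gamma^2}\Big\rceil .$$

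## 3. The Cost of a Regular Baseline

We now find the exact dependence on $k$. This requires a baseline that is defined for all $k$ at once. After the definitions we derive schedules for the stages, then lower bounds, and finally the classification.

### 3.1 Definitions

A *profile* is a finite, possibly empty, list $q=(q_1,\dots,q_J)$ of nonnegative numbers with sum at most one. Its *diffuse weight* is $s(q)=1-\sum_iq_i$. One should think of $J$ classes with weights $q_i$ and very many rare classes that share the rest. Probability vectors are the profiles with $s(q)=0$.

**Definition 1** *A regular baseline is a function $c$ from profiles to $[0,1]$ that does not depend on the order of the entries and has the following property. For every $\eta>0$ there is a $\tau>0$ such that deleting any number of entries, each at most $\tau$, changes $c$ by at most $\eta$.*

Examples are the constants, $\sum_iq_i^2$ and $\max_iq_i$ (taken as zero for the empty profile). Continuous $[0,1]$-valued functions of finitely many regular baselines are again regular.

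For the statistical statements, let $X$ be countable and $\mathcal F\subseteq Y^X$. A *$c$-weak PAC learner of sample size $m$* maps $m$ examples to a base classifier. For every target in $\mathcal F$ and every distribution on $X$, with class proportions $p$, it must reach accuracy $c(p)$ with probability at least $1/2$. To *learn $\mathcal F$ to error $\varepsilon$* means to output lists of at most $L$ labels that miss the label of a new example with expected probability at most $\varepsilon$, for every target and distribution. Like Bressan et al. (2025), we allow the base learner a small tolerance $\eta$.

**Definition 2** *A regular baseline $c$ has cost $\varphi(k)$ at list size $L$ if the following holds for every sufficiently small $\eta>0$, with constants that depend only on $c$, $L$ and $\eta$.*

*(a) $T_L(c-\eta,N)=\Theta(\varphi(k)\ln N)$ for $N\ge k^{2\ell}$.*

*(b) Let $m$ exceed a constant, let $\varepsilon\le1/(4\ell)$, and put $\nu=\varphi(k)m/\varepsilon$. Every class with a $(c-\eta)$-weak PAC learner of sample size $m$ can be learned to error $\varepsilon$ from $O(\nu\ln^2\nu)$ examples. For some such class, every algorithm needs $\Omega(\nu)$ examples.*

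*The cost is infinite if, for every $\eta>0$, we have $T_L(c-\eta,N)=\infty$ for $N\ge\ell$ and some class with a $(c-\eta)$-weak PAC learner cannot be learned to small error from any number of examples.*

The following conditions govern the cost.

**Definition 3** *For $0\le j<\ell$, the baseline $c$ passes test $j$ if some profile $q$ with $J\ge j$ entries satisfies*

$$c(q)>q_{j+1}+\dots+q_J+\max\Big\{q_1,\dots,q_j,\frac{s(q)}{\ell-j}\Big\}. \tag{3}$$

*It passes test $\ell$ if $c(q)>\max_iq_i$ for some probability vector $q$ with $\ell$ entries.*

Let $q^{(j)}$ be the profile with $j$ entries equal to $1/\ell$. For every $j\in\{0,\dots,\ell\}$,

$$c(q^{(j)})>1/\ell\quad\Longrightarrow\quad c\text{ passes test }j. \tag{4}$$

A *sunflower* with *kernel* $K$ is a family of sets containing $K$ whose *petals* $e\setminus K$ are pairwise disjoint. For $\Lambda\subseteq\{0,\dots,\ell-1\}$, let $M(k,\ell,\Lambda)$ be the largest number of $\ell$-subsets of $Y$ such that the intersection of any two has its size in $\Lambda$. For example, $M(k,\ell,\emptyset)=1$ and $M(k,\ell,\{0\})=\lfloor k/\ell\rfloor$.

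We use the following theorem of Füredi (1983); see also the survey of Kupavskii (2025). *For all $\ell$ and $b$ there is a constant $C$ such that every finite family $G$ of $\ell$-sets has a subfamily $G^*$ with $|G^*|\ge|G|/C$ in which the intersection of any two distinct members is the kernel of a sunflower of $b+1$ members of $G^*$.*

### 3.2 Upper Bounds

(i) The stage belonging to a profile:

Each schedule below uses finitely many strict inequalities of the form $c(q)>v$. Fix $\gamma>0$ such that $c(q)-3\gamma>v$ for all of them, and let the base learner be $(c-\eta)$-weak with $\eta\le\gamma$. Take $\tau$ from Definition 1 for the precision $\gamma$. Put $n=\lceil1/\tau\rceil$, and let $b$ be $n$ plus the largest length of these profiles. None of these numbers depends on $k$.

Consider one such $q$, with $s=s(q)$, and distinct labels $a_1,\dots,a_J\in Y_S$. If $s>0$, assume $|Y_S|\ge b$. We run a stage with

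$$P=\{p:\ p_{a_i}=q_i\text{ for }i\le J,\quad p_y\le s/n\text{ for the other }y\in Y_S\}.$$

By regularity, $c\ge c(q)-\gamma$ on $P$. If $s>0$, sort the other labels by increasing threshold, call the first $n-1$ *exceptional*, and let $\theta_*$ be the threshold of the $n$th. If $s=0$, put $\theta_*=0$ and call no label exceptional. We apply (1) to the vector that spreads the weight $s$ evenly over these first $n$ labels, and obtain

$$\sum_{i\le J}q_i\theta_{a_i}+s\,\theta_*\ \ge\ c(q)-3\gamma\ >\ v. \tag{5}$$

The labels $a_i$ and the exceptional labels are called *special* in this stage. There are fewer than $b$ of them. We lower the thresholds of the exceptional labels to zero and those of the non-special labels to $\theta_*$. This preserves (5) and the property $y_i\in H(x_i)$. Cuts will refer to the lowered thresholds.

(ii) Probing a set of labels:

Suppose that $c$ passes test $j$, and let $K\subseteq Y_S$ have $j$ elements. We claim that at most one stage produces a set $Z_K\subseteq Y_S\setminus K$ with $|Z_K|<b$ such that

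$$\text{every }\ell\text{-subset of }Y_S\text{ that contains }K\text{ and misses }Z_K\text{ is cut.} \tag{6}$$

For $j=\ell$, place the probability vector of the test on $K$. Then (5) gives $\theta(K)\max_iq_i>\max_iq_i$, so $K$ is cut and we take $Z_K=\emptyset$. For $j<\ell$ and $|Y_S|<b$, take $Z_K=Y_S\setminus K$.

Otherwise use the profile in (3) with $\{a_1,\dots,a_j\}=K$, choosing the remaining $a_i$ arbitrarily. Let $\mu$ be the maximum in (3). Since all thresholds are at most one, (5) gives

$$\mu<\sum_{i\le j}q_i\theta_{a_i}+s\,\theta_*\le\mu\,\big(\theta(K)+(\ell-j)\theta_*\big).$$

So $\theta(K)+(\ell-j)\theta_*>1$, and (6) holds when $Z_K$ consists of the special labels outside $K$.

(iii) The sunflower schedule:

Suppose that $c$ passes test $\ell$, and let $\Lambda\subseteq\{0,\dots,\ell-1\}$ contain all the tests it fails. While there is an uncut $\ell$-subset $e$ of $Y_S$, we select one and probe every $K\subseteq e$ with $|K|\notin\Lambda$. This takes at most $2^\ell$ stages and cuts $e$ itself.

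The selected sets contain no sunflower of $b+1$ members whose kernel $K$ has size outside $\Lambda$. Indeed, $K$ would have been probed when the earliest member was selected. The other $b$ members were uncut afterwards, so by (6) their disjoint petals would all meet $Z_K$. This contradicts $|Z_K|<b$.

Apply Füredi's theorem to the selected sets. All intersection sizes in the resulting subfamily lie in $\Lambda$. The schedule therefore ends after

$$O\big(M(k,\ell,\Lambda)\big)\text{ stages.} \tag{7}$$

(iv) The all-pairs schedule:

Suppose that

$$c(q_1,q_2)>\max\{q_1,q_2\}\quad\text{for some probability vector }(q_1,q_2). \tag{8}$$

As in the case $j=\ell$ of (ii), one stage cuts any given pair of labels. Thus $O(k^2)$ stages suffice, for every list size.

(v) The linear schedule:

Suppose that (8) holds, and also

$$c(q)>\max\{1/2,\ 1-s(q)\}\quad\text{for some profile }q. \tag{9}$$

We show that all pairs can be cut in $O(k)$ stages. Call a label of $Y_S$ *finished* if all pairs containing it are cut. While at least $b$ labels are unfinished, run the stage of $q$ with unfinished labels $a_1,\dots,a_J$.

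If $\theta_*>1/2$, this one stage cuts all pairs of non-special labels. We cut the fewer than $bk$ remaining pairs by (iv) and stop.

If $\theta_*\le1/2$, some $a_i$ satisfies $\theta_{a_i}+\theta_*>1$. Otherwise the left side of (5) would be at most

$$(1-s)(1-\theta_*)+s\,\theta_*\le\max\{1-s,\ 1/2\},$$

because this expression is linear in $\theta_*\in[0,1/2]$. So all pairs formed by $a_i$ and a non-special label are cut, and fewer than $b$ further stages finish $a_i$.

The second case occurs at most $k$ times. When fewer than $b$ labels are unfinished, we cut the pairs among them by (iv). The total is $O(k)$ stages.

(vi) From stages to calls and examples:

A schedule with $O(\varphi(k))$ stages makes $O(\varphi(k)\ln N)$ calls. This is the upper bound in Definition 2(a).

For (b), we obtain $h_t$ by giving the PAC learner $m$ examples drawn from $D_t$. We repeat until the required accuracy on $D_t$ is reached, which takes at most two trials in expectation. A stage is then described by $Rm$ training examples for its base classifiers and $O(1)$ further examples. The latter name the special labels and attain the thresholds $\theta_{a_i}$ and $\theta_*$.

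It remains to describe $Y_S$. If fewer than $\ell$ labels of $Y_S$ are never special, then $|Y_S|=O(\varphi(k))$, and we list $Y_S$ by one example per label. Otherwise we admit all of $Y$ in the definition of $H$ and give the absent labels the threshold $\theta_*$ in each stage. In any $\ell$-set, the absent labels can be replaced by distinct never-special labels of $Y_S$ outside the set, without changing any threshold sum. Hence every $\ell$-subset of $Y$ is cut, and still $|H(x)|\le L$.

Thus $H$ is consistent with $S$ and is determined by a sequence of at most $\kappa=O(\varphi(k)m\ln N)$ training examples and $O(\kappa)$ bits. We finish with the usual compression argument (Floyd and Warmuth, 1995). There are $N^{O(\kappa)}$ choices of indices and bits. Each gives a consistent classifier of error above $\varepsilon'$ with probability at most $(1-\varepsilon')^{N-\kappa}$. The expected error is therefore $O(\kappa\ln N/N)$, which is at most $\varepsilon$ for some $N=O(\nu\ln^2\nu)$.

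### 3.3 Lower Bounds

The hard problems are those on which the baseline can be met while resolving only a bounded number of edges.

**Definition 4** *Nonempty families $G_k$ of $\ell$-subsets of $Y$, one for each $k$, form an obstacle for $c$ if for every $\eta>0$ there are $\tau>0$ and an increasing function $B$, both independent of $k$, with the following property. For each $A\subseteq Y$ there is a nonempty set $\Theta(A)\subseteq[0,1]^Y$ of at most $B(|A|)$ vectors, each cutting at most $B(|A|)$ edges of $G_k$, such that*

$$\max_{\theta\in\Theta(A)}\langle p,\theta\rangle\ge c(p)-\eta\qquad\text{whenever }A\supseteq\{y:p_y>\tau\}. \tag{10}$$

In steps (i) and (ii) we show that an obstacle gives both lower bounds of Definition 2 with $\varphi(k)=|G_k|$.

(i) Number of calls:

Use Definition 4 with $\eta/2$ and $A=\{y:p_y>\tau\}$. Since $|A|\le1/\tau$, we get $B_{c-\eta/2}(G_k)=O(1)$. Apply (2) to $c-\eta/2$ with $w=\lceil2/\eta\rceil$ and $d=\lfloor\log_w(N/(\ell|G_k|))\rfloor$. We have $\ell|G_k|\le k^\ell\le\sqrt N$, so $d+1\ge\frac12\log_wN$. This proves $T_L(c-\eta,N)=\Omega(|G_k|\ln N)$.

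(ii) Number of examples:

Let $X=G_k\times\{1,\dots,u\}$ with $u\ge2$, and let $\mathcal F$ consist of all functions with $f(e,z)\in e$. Use Definition 4 with $\eta/3$. The weak learner splits its sample into three parts.

- Let $A$ be the set of labels in the first $m_1$ examples. For a suitable constant $m_1$, the set $A$ contains all labels of weight above $\tau$ with probability at least $1-e^{-\tau m_1}/\tau\ge5/6$.
- On the next $m_2$ examples, choose the $\theta\in\Theta(A)$ with the largest empirical mean of $\theta_y$. By Hoeffding's inequality and a union bound, a constant $m_2$ brings $\langle p,\theta\rangle$ within $\eta/3$ of the maximum with probability at least $5/6$.
- Memorize the last $m_3\ge18B(m_1)u/\eta$ examples. The edges cut by $\theta$ carry at most $B(m_1)u$ points. Since $\pi(1-\pi)^{m_3}\le1/m_3$ for $\pi\in[0,1]$, the expected weight of those not memorized is at most $\eta/18$. By Markov's inequality, this weight is at most $\eta/3$ with probability at least $5/6$.

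On the points of an uncut edge $e$, the learner outputs a probability vector on $e$ that dominates $(\theta_a)_{a\in e}$. On the memorized points of cut edges it outputs the true label. With probability at least $1/2$ its accuracy is at least $\langle p,\theta\rangle-\eta/3\ge c(p)-\eta$. For every sufficiently large $m$ we can therefore take $u=\Theta(m)$.

Now give one point of $X$ the weight $1-4\ell\varepsilon$, spread the rest evenly over the other points, and draw the target uniformly from $\mathcal F$. With at most $(|X|-1)/(8\ell\varepsilon)$ examples, each of the other points is unseen with probability at least $1/2$. On an unseen point, any list of $\ell-1$ labels errs with probability at least $1/\ell$. The expected error is thus at least $2\varepsilon$. Every algorithm needs $\Omega(|G_k|m/\varepsilon)$ examples.

(iii) Three obstacles:

If $A$ is as in (10), with $\tau$ from Definition 1, then the profile $q=(p_y)_{y\in A}$ satisfies $c(q)\ge c(p)-\eta$. It is enough to reach $c(q)$.

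*A single edge* is an obstacle for every $c$. The all-ones vector suffices.

*A sunflower* with a kernel $K$ of size $j<\ell$ and $\lfloor(k-j)/(\ell-j)\rfloor=\Omega(k)$ members is an obstacle if $c$ fails test $j$. Enlarge $A$ to contain $K$, and list the entries of $K$ first in $q$. We use $j+1$ vectors, all equal to one on $A\setminus K$. For each $a\in K$ there is a vector that is also one at $a$ and is zero elsewhere. The last vector is zero on $K$ and $1/(\ell-j)$ outside $A$. These vectors cut only edges whose petals meet $A$, and there are at most $|A|$ such edges. The largest of their values $\langle p,\theta\rangle$ is the right side of (3), which is at least $c(q)$.

*A maximal family in which any two edges share at most one label* is an obstacle if

$$c(q)\le\max\{1/\ell,\ 1-s(q)\}\quad\text{for all profiles }q. \tag{11}$$

The constant vector $1/\ell$ cuts nothing and has value $1/\ell$. The indicator of $A$ cuts at most $|A|^2$ edges and has value $1-s(q)$. By maximality, every $\ell$-set shares a pair with some edge. The number of edges is therefore at least $\binom k\ell\big/\big(\binom\ell2\binom{k-2}{\ell-2}\big)=\Omega(k^2)$.

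(iv) Infinite cost:

Suppose that $c$ fails test $\ell$. On a problem with only $\ell$ labels, the constant prediction of the heaviest label is then $c$-weak. No booster can fit $\ell$ differently labeled points from constant classifiers. Likewise, the class of all functions from $\mathbb N$ to these labels has a $(c-\eta)$-weak PAC learner, which predicts the most frequent label of a sample of constant size. The last paragraph of (ii), applied to arbitrarily large finite subsets of $\mathbb N$, shows that this class cannot be learned.

### 3.4 The Classification

Let $L=1$. Test 2 is condition (8). Tests 0 and 1 become

$$c(q)>1-s(q)/2\quad\text{for some profile }q, \tag{12}$$

$$c(q)>1-\min\{q_1,s(q)\}\quad\text{for some nonempty profile }q. \tag{13}$$

If (8) fails, the cost is infinite by 3.3(iv). Assume that it holds. If (12) and (13) both hold, then (7) with $\Lambda=\emptyset$ gives $O(1)$ stages, which the single edge matches. If (9) fails, then (11) holds, and the third obstacle matches the all-pairs schedule. In the remaining case (9) holds and one of the tests 0 and 1 fails. A sunflower then matches the linear schedule. We have proved the main result.

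**Theorem 2** *Let $c$ be a regular baseline and $L=1$. If (8) fails, the cost of $c$ is infinite. If (8) holds, the cost is*

- *$1$ if both (12) and (13) hold,*
- *$k^2$ if (9) fails,*
- *$k$ in all other cases.*

*In each finite case, CutBoost attains the upper bounds by reweighting alone.*

For general $L$, the sunflower schedule, the first two obstacles and 3.3(iv) give the following.

**Theorem 3** *Let $c$ be a regular baseline, and let $\Lambda$ be the set of tests it fails at list size $L$. If $\ell\in\Lambda$, the cost is infinite. If $\Lambda$ is empty, the cost is $1$. Otherwise the lower bounds of Definition 2 hold with $\varphi(k)=k$ and the upper bounds with $\varphi(k)=M(k,\ell,\Lambda)$.*

Remarks: 1.) For $L=1$ the hard problems are four graphs on the labels: an edge, a matching, a star and the complete graph. They correspond to (8), (12), (13) and (9), in this order. An instance reveals an edge, and its label is one of the two endpoints. Theorem 2 says that these four problems determine the worst-case cost over all classes.

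2.) The sample bounds from below do not assume black-box access. Cost matrices, relabeling, hints and full knowledge of the class cannot avoid them.

3.) The upper bounds also hold with $\eta=0$. The lower bounds on calls use only base classifiers that predict a single label at each point.

## 4. Examples

We first apply the results to the usual uninformative rules. Then we construct baselines for which the upper bound of Theorem 3 is exact.

### 4.1 The Uninformative Rules

Suppose that an uninformative rule has accuracy $Q(p)$. We ask the base learner to have at most $1-\delta$ times its error, where $0<\delta<1$. The baseline is then

$$c=\delta+(1-\delta)Q .$$

The choice $Q=\sum_iq_i^2$ is the confidence-rated rule of BoostMA, recomputed from the current weights. The choice $Q=\max_iq_i$ predicts the heaviest label. The choice $Q=0$ gives a constant baseline.

(i) Upper bounds:

If $\delta>1/\ell$, all three baselines pass all tests by (4), so their cost is $1$. For $Q=\max_iq_i$ we have $c(q^{(j)})>1/\ell$ for all $j\ge1$ and every $\delta$. For $Q=\sum_iq_i^2$ we have $c(q^{(j)})=\delta+(1-\delta)j/\ell^2$, which exceeds $1/\ell$ for all $j\ge1$ when $\delta>1/(\ell+1)$. In these two cases, (7) with $\Lambda=\{0\}$ gives $O(k)$ stages. Finally, the baseline with $Q=\sum_iq_i^2$ satisfies (8) at $(1/2,1/2)$, so $O(k^2)$ stages suffice for every $\delta$.

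(ii) Lower bounds:

Let $\delta\le1/\ell$. The constant baseline fails test $\ell$. For the other two, $Q\le1-s(q)$, so

$$1-c(q)=(1-\delta)(1-Q)\ge(1-1/\ell)\,s(q).$$

Thus test 0 fails, and the lower bounds hold with $\varphi(k)=k$.

Now let $Q=\sum_iq_i^2$ and $\delta\le1/(\ell+1)$. Put $v=\max\{1/\ell,1-s(q)\}$. Then $Q\le v^2$, and

$$1-c(q)\ge\frac\ell{\ell+1}(1+v)(1-v)\ge1-v .$$

This is (11), so the lower bounds hold with $\varphi(k)=k^2$. The two steps agree in every range of $\delta$.

**Theorem 4** *For every list size $L$, the three baselines have the costs in Table 1.*

| Required accuracy | $0<\delta\le\frac1{L+2}$ | $\frac1{L+2}<\delta\le\frac1{L+1}$ | $\frac1{L+1}<\delta<1$ |
|---|---|---|---|
| $\delta$ | $\infty$ | $\infty$ | $1$ |
| $\delta+(1-\delta)\sum_yp_y^2$ | $k^2$ | $k$ | $1$ |
| $\delta+(1-\delta)\max_yp_y$ | $k$ | $k$ | $1$ |

Table 1: Cost of boosting to lists of size $L$

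The threshold $1/(L+1)$ in the first row is known (Freund and Schapire, 1997, for $L=1$; Brukhim et al., 2023a). The other rows show that adapting the baseline to the current weights makes every positive $\delta$ sufficient for zero training error. They also separate the two forms of the uninformative rule. These have the same accuracy whenever the classes present are balanced, yet for small $\delta$ their costs differ by a factor of $k$.

### 4.2 Baselines with a Prescribed Cost

Fix $\ell\ge2$ and $\Lambda\subseteq\{0,\dots,\ell-1\}$. Put $\Lambda'=\{0,\dots,\ell\}\setminus\Lambda$, $\xi=1/(2\ell^2)$ and $\beta=\xi/4$. Let $\Delta_j(q)$ be the distance in the maximum norm between $q$ and $q^{(j)}$, after sorting both in decreasing order and padding with zeros. Define

$$c_\Lambda(q)=\frac1\ell+\max_{j\in\Lambda'}\ \max\{0,\ \beta-\Delta_j(q)\}.$$

Deleting entries of size at most $\tau$ changes each $\Delta_j$ by at most $\tau$, so $c_\Lambda$ is regular.

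(i) Upper bound:

By (4), the baseline $c_\Lambda$ passes every test in $\Lambda'$. By (7), it needs $O(M(k,\ell,\Lambda))$ stages.

(ii) Vectors that cut at most one edge:

Let $G_k$ be a family attaining $M(k,\ell,\Lambda)$, and let $K\subseteq Y$ have size $j\in\Lambda'$. If some edge $e_0$ contains $K$, fix one and put $Z=e_0\setminus K$. Otherwise put $Z=\emptyset$. Define

$$\theta^K_y=\begin{cases}1/\ell-(j-1)\xi+\ell\xi&y\in K,\\0&y\in Z,\\1/\ell-(j-1)\xi&\text{otherwise.}\end{cases}$$

All entries lie in $[0,1]$. The value in the last line lies between $1/(2\ell)=\ell\xi$ and $2/\ell$.

An edge with $i$ labels in $K$ has sum at most $1+\ell\xi(i-j+1)$. It is therefore not cut if $i<j$. Now let $e$ contain $K$, with $j<\ell$. Then $e$ meets $Z$, because either $e=e_0$, or $|e\cap e_0|\in\Lambda$ and so $e\cap e_0\ne K$. A label in $Z$ lowers the sum by at least $\ell\xi$, so $e$ is not cut either. For $j=\ell$, only $K$ itself can be cut.

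(iii) The family $G_k$ is an obstacle:

Take $\tau=1/(2\ell)$. Let $\Theta(A)$ consist of the constant vector $1/\ell$ and the vectors $\theta^K$ with $K\subseteq A$ and $|K|\in\Lambda'$. There are at most $2^{|A|}+1$ of them.

If $c_\Lambda(p)=1/\ell$, the constant vector satisfies (10). Otherwise $\Delta_j(p)<\beta$ for some $j\in\Lambda'$. Let $K$ be the $j$ heaviest labels. Each has weight above $1/\ell-\beta>\tau$, so $K\subseteq A$. Every other label has weight below $\beta$, so $p(Z)\le\ell\beta$. Consequently

$$\langle p,\theta^K\rangle\ \ge\ \frac1\ell-(j-1)\xi+\ell\xi\Big(\frac j\ell-j\beta\Big)-\frac2\ell\,\ell\beta\ \ge\ \frac1\ell+\xi-\frac52\beta\ \ge\ \frac1\ell+\beta\ \ge\ c_\Lambda(p).$$

By Section 3.3, the lower bounds hold with $\varphi(k)=M(k,\ell,\Lambda)$.

Frankl (1986) proved that *for every rational $\sigma\ge1$ there are $\ell$ and $\Lambda$ with $M(k,\ell,\Lambda)=\Theta(k^\sigma)$*. Combined with steps (i) to (iii) and Theorem 3, this gives our last result.

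**Theorem 5** *The baseline $c_\Lambda$ has cost $M(k,\ell,\Lambda)$ at list size $\ell-1$. For a rational number $\sigma$, some regular baseline has cost $k^\sigma$ at some list size if and only if $\sigma=0$ or $\sigma\ge1$.*

## 5. Conclusion

We classified the regular requirements that can be placed on the accuracy of an ordinary base learner as a function of the class proportions. Whenever such a requirement permits boosting, its optimal cost in the number of labels is $1$, $k$ or $k^2$. Reweighting with class-wise thresholds attains this cost. In particular, an adaptive version of the baseline of BoostMA controls the true training error, but for small advantages its worst-case cost is that of the all-pairs reduction. For lists there are infinitely many possible costs, and determining all of them would determine the order of $M(k,\ell,\Lambda)$ for every $\ell$ and $\Lambda$.

The results concern the worst base learner that meets a given requirement, so a particular learner such as decision stumps may be cheaper to boost. We have not optimized the constants, which depend on the baseline, the list size and the tolerance. Criteria that also depend on the frequencies of the predicted labels, such as Cohen's kappa, are not covered.
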